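# Fuzzy Systems as Optimal One-Bit Approximators

Claude

*Autonomous unpublished manuscript*

***Abstract*—An additive fuzzy system can reach the optimal order of approximation per bit just by switching fixed rules on or off. Fix a compact domain, a simplex in the output space, and a smooth set shape with integrable derivatives such as the Gaussian. One list of rules with preset volumes then serves all continuous functions with values inside the simplex. A subset of an initial segment of the list gives a Jackson error bound of any order. The constant depends on the order and on the distance of the values from the boundary of the simplex. The length of the segment matches the metric entropy of scalar Hölder balls up to a constant factor on every compact domain. The variable denominator of the centroid is essential. On the unit $n$-cube a list of order $h^{-n}$ rules gives error $O(h^s)$ for every smoothness $s$. A system with a fixed denominator and a fixed finite number of choices per rule needs order $h^{-n}\log(1/h)/\log\log(1/h)$ rules to serve even a short interval of values of $s$. Spline systems attain this count on every bounded interval.**

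## I. Fuzzy Approximation as Rule Selection

A fuzzy system can fit a function by choosing which of its rules to use. Wide rules give a rough fit. Narrower and lighter rules correct what the wide rules miss. No set has to move or change shape, and the system stores one bit for each candidate rule. This paper finds how many candidates it needs.

Kosko [13] proved that additive fuzzy systems uniformly approximate each continuous $f$ on a compact set $X\subset\mathbb R^n$. His proof centers the then-part sets at values of $f$. For a Lipschitz function on a cube it uses order $\varepsilon^{-n}$ rules to reach error $\varepsilon$. Each rule stores a real centroid, or order $\log(1/\varepsilon)$ bits after rounding. Kosko also describes adaptive systems whose rule weights are 0 or 1, but gives no error rate for them.

We strengthen his theorem in that binary setting. Theorem 1 fixes all rules before $f$, its smoothness, or the accuracy is known. The if-part sets can have any one smooth shape with integrable derivatives. For functions with values in $\mathbb R^p$ the then-part sets have only $p+1$ centroids, and the range of $f$ must lie strictly inside their simplex. On a cube a subset of the first $O(\varepsilon^{-n/s})$ rules gives error $\varepsilon$ for a function of smoothness $s$. Theorem 2 shows that the rule count of Theorem 1 has the best possible order on every compact domain. Theorems 3 and 4 treat scalar systems on a cube that keep all rules on and choose each centroid from a finite set. To serve a bounded interval of smoothness orders they need an extra factor of exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

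Earlier work on fuzzy approximation covers Gaussian sets [20], translates and dilates of one set [17], error rates on grids [21], and derivatives [14]. Gaussians of many widths give high orders of approximation in unnormalized networks [10]. All these results fit real parameters to $f$.

The closest work with binary parameters is that of Güntürk and Li [8], [9]. It builds on sigma-delta quantization [5]. They approximate a $C^s$ function with $\|f\|_\infty<1$ by a $\pm1$ combination of $m$ Bernstein polynomials. The error is $O(m^{-s/(2n)})$ away from the boundary of the cube, and they note the gap to the entropy bound. Such a sum is an additive fuzzy system with equal volumes. We use other if-part sets and unequal preset volumes and obtain $O(m^{-s/n})$ on the whole cube. Pruning of random neural networks is also a form of selection. It pays a logarithmic factor in width to simulate a given network [18].

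The entropy bound goes back to Kolmogorov and Tikhomirov [12]. Multilevel codes attain it [2], and tree codes attain it for many smoothness classes at once [4]. Cheng, Wang, and Wang [3] attain it for $s\le1$ with a network whose special activation decodes a stored integer. Here the centroid formula is the whole decoder. Our proof borrows the idea of coarse-to-fine residual correction from multilevel kernel methods [7]. It applies the idea to a ratio of positive sums and lets the denominator adapt to the unknown smoothness.

## II. Additive Fuzzy Systems with Binary Weights

Rule $j$ has an if-part set function $a_j:\mathbb R^n\to[0,1]$. Its then-part set has volume $V_j>0$ and centroid $c_j\in\mathbb R^p$. The system scales each then-part set by $w_ja_j(x)$, adds the results, and returns the centroid [13]:

$$F(x)=\frac{P(x)}{D(x)}=\frac{\sum_j w_jV_j\,a_j(x)\,c_j}{\sum_j w_jV_j\,a_j(x)}.\tag{1}$$

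A *selection* from the first $m$ rules of a list is a choice of $w_1,\dots,w_m\in\{0,1\}$ with $D>0$ on $X$. All later weights are zero. A list may repeat a rule, and every copy counts.

A *smooth shape* is a $C^\infty$ function $g:\mathbb R^n\to[0,1]$, not identically zero, such that $g$ and all its partial derivatives are integrable. Gaussians, products of Cauchy bells, and smooth bumps are examples.

We write $\|\cdot\|$ for the supremum norm on $\mathbb R^n$ and $\|\cdot\|_X$ for that on $X$. Logarithms have base 2. The constant $C$ may change from line to line. The modulus of smoothness is

$$\omega_r(f,h)=\sup_{|y|\le h}\Big\|\sum_{j=0}^r(-1)^j\binom rj f(\cdot+jy)\Big\|.$$

It obeys $\omega_{r+1}\le2\omega_r$ and $\omega_r(f,\lambda h)\le\lambda^r\omega_r(f,h)$ for integers $\lambda\ge1$. For $s>0$ the Hölder–Zygmund ball $H^s$ consists of the continuous $f:\mathbb R^n\to[-\frac12,\frac12]$ with $\omega_{\lfloor s\rfloor+1}(f,h)\le h^s$ for all $h>0$.

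The domain $X$ is nonempty and compact. Let $N(t)$ be the largest number of points of $X$ with mutual distances at least $t$. Our rule count is

$$M(h)=\sum_{l\ge0,\ 2^{-l}\ge h}N(2^{-l}),\qquad 0<h\le1.$$

It has order $h^{-d}$ if $N(t)$ has order $t^{-d}$ with $d>0$. So it has order $h^{-n}$ on a cube. A comparison of volumes gives $N(t/2)\le5^nN(t)$. Hence for every power of two $B\ge2$,

$$M(h/2)\le(1+5^n)M(h),\qquad \sum_{l=0}^LN(B^{-l})\le M(B^{-L})\le(\log B)\sum_{l=0}^LN(B^{-l}).\tag{2}$$

We also fix a smooth bump $\psi$ with $0\le\psi\le1$, $\psi(0)=1$, and support in $|x|<\frac12$.

## III. Approximation from a Fixed Rule List

**Theorem 1:** Let $X\subset\mathbb R^n$ be compact, let $g$ be a smooth shape, and let $\Delta\subset\mathbb R^p$ be a simplex with affinely independent vertices $y_0,\dots,y_p$. There is an infinite list of rules, with fixed volumes and with

$$a_j(x)=g\big((x-z_j)/\sigma_j\big),\qquad c_j\in\{y_0,\dots,y_p\},$$

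that has the following property. For each integer $r\ge1$ and each compact set $Y$ in the interior of $\Delta$ there is a constant $C=C(g,\Delta,Y,r)$ such that, for every continuous $f:\mathbb R^n\to Y$ and every $0<h\le1$, some selection from the first $CM(h)$ rules gives

$$\|F-f\|_X\le C\big(\omega_r(f,h)+h^r\big).\tag{3}$$

The proof uses two lemmas. Put $k=r+1$ and measure smoothness at scale $t$ by

$$[u]_t=\max_{|\alpha|\le k}t^{|\alpha|}\|\partial^\alpha u\|.$$

This norm is nondecreasing in $t$. The Leibniz rule gives $[uv]_t\le2^k[u]_t[v]_t$. The first lemma is the standard smoothing behind Jackson inequalities.

**Lemma 1:** There are operators $J_t$ and a constant $C_0=C_0(n,r)$ such that, for bounded continuous $f$ and $0<t'\le t$, the function $J_tf$ is smooth and

$$\|f-J_tf\|\le\omega_r(f,t),\qquad [J_tf]_t\le C_0\|f\|,\qquad [J_{t'}f-J_tf]_{t'}\le2C_0\,\omega_r(f,t).$$

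*Proof:* Put

$$J_tf(x)=\frac1{\int\psi}\sum_{j=1}^r(-1)^{j+1}\binom rj\int f(x+jty)\,\psi(y)\,dy.$$

Then $f-J_tf$ is an average of $r$th differences. This gives the first bound. The operator is convolution with a dilate of one smooth compactly supported kernel. This gives the second. Convolutions commute, so $J_{t'}f-J_tf=J_{t'}(f-J_tf)-J_t(f-J_{t'}f)$. The third bound now follows from the first two. $\square$

The second lemma replaces a nonnegative function with one layer of if-part sets. The error is small when measured at the next finer scale.

**Lemma 2:** Let $B\ge2$. There are $\sigma,\tau,v>0$ and an integer $Q$, depending only on $g$, $k$, and $B$, with the following property. Let $t,U>0$, and let $u\ge0$ be smooth with compact support and $[u]_t\le U$. Then there are integers $0\le q_z\le Q$ for $z\in\tau\mathbb Z^n$, with $q_z=0$ when $u(tz)=0$, such that

$$T(x)=Uv\sum_zq_z\,g\Big(\frac{x-tz}{\sigma t}\Big)\quad\text{obeys}\quad[T-u]_{t/B}\le3UB^{-k}.\tag{4}$$

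*Proof:* By scaling take $t=U=1$. Put $G=\sigma^{-n}g(\cdot/\sigma)/\int g$. If $|\alpha|<k$, then $\partial^\alpha u$ is bounded by 1 and has Lipschitz constant at most $\sqrt n$. So

$$\|\partial^\alpha(u-u*G)\|\le\frac1{\int g}\int\min(2,\sqrt n\,\sigma|y|)\,g(y)\,dy.$$

Fix $\sigma$ so small that this is at most $B^{-k}$. If $|\alpha|=k$, the left side is at most 2.

Put $q_z=\lfloor Qu(z)\rfloor$ and $T=\tau^nQ^{-1}\sum_zq_zG(\cdot-z)$. Thus $v=\tau^n/(Q\sigma^n\int g)$. On the cube $z+[0,\tau)^n$ we have $|u-q_z/Q|\le n\tau+1/Q$. Compare the convolution with the sum one cube at a time. For $\Gamma=\partial^\alpha G$ and $\sqrt n\,\tau\le1$ this gives

$$\|\partial^\alpha(u*G-T)\|\le(n\tau+1/Q)\int|\Gamma|+\sqrt n\,\tau\int\sup_{|y'|\le1}|\nabla\Gamma(y+y')|\,dy.$$

The last integral is finite, because the Sobolev inequality bounds the supremum by the integrals of finitely many derivatives of $G$, in absolute value, over the ball of radius 2 about $y$. Choose $\tau$ and $1/Q$ so small that the right side is at most $B^{-k}$ for all $|\alpha|\le k$.

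Then $\|\partial^\alpha(T-u)\|$ is at most $2B^{-k}$ for $|\alpha|<k$ and at most 3 for $|\alpha|=k$. This implies (4). $\square$

*Proof of Theorem 1:* We first build a list for one pair $(r,Y)$.

*Step 1: A positive correction.* Let $\beta_0,\dots,\beta_p$ be the barycentric coordinates of $\Delta$. These affine functions satisfy $\sum\beta_i(y)=1$ and $\sum\beta_i(y)y_i=y$. Their linear parts $\lambda_i$ satisfy $\sum\lambda_i(y)=0$ and $\sum\lambda_i(y)y_i=y$. Pick $\gamma>0$ so that all $\beta_i\ge\gamma$ within distance $\gamma$ of $Y$. Pick $\Lambda\ge2$ so that $|\lambda_i(y)|\le\gamma\Lambda|y|$ for all $i$ and $y$.

Convolve the indicator of the $t/2$-neighborhood of $X$ with $\psi(\cdot/t)/(t^n\int\psi)$. This gives a cutoff $\chi_t\ge0$ that equals 1 on $X$ and vanishes outside the $t$-neighborhood of $X$. It has $[\chi_t]_t\le C(n,k)$.

Suppose that $\omega_r(f,t)\le\gamma$ and that $R:\mathbb R^n\to\mathbb R^p$ is smooth with $[R]_t\le t^r$. Define

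$$u_i=\chi_t\cdot\big(\Lambda t^r\beta_i(J_tf)-\lambda_i(R)\big),\qquad i=0,\dots,p.\tag{5}$$

The values of $J_tf$ lie within $\gamma$ of $Y$. So $u_i\ge0$. The barycentric identities give

$$\sum_iu_i=\Lambda t^r,\qquad\sum_iu_i\,(y_i-J_tf)=-R\qquad\text{on }X.\tag{6}$$

Lemma 1 gives a constant $A\ge1$, depending only on $n,r,\Delta,Y$, such that

$$[u_i]_t\le At^r,\qquad[y_i-J_tf]_t\le A.\tag{7}$$

*Step 2: The list.* Fix a power of two $B\ge6(p+1)2^kA^2$ and put $t_l=B^{-l}$. Take $\sigma,\tau,v,Q$ from Lemma 2. For $l\ge0$ consider each $z\in\tau\mathbb Z^n$ with $\operatorname{dist}(t_lz,X)\le t_l$ and each vertex $y_i$. Layer $l$ contains $Q$ copies of the rule with

$$\text{if-part }g\Big(\frac{x-t_lz}{\sigma t_l}\Big),\qquad\text{centroid }y_i,\qquad\text{volume }Avt_l^r.$$

List the layers in order. The $t_l$-neighborhood of $X$ lies in $N(t_l)$ balls of radius $2t_l$. So layer $l$ has at most $CN(t_l)$ rules. Let $L\ge0$ be the least integer with $t_L\le h$. By (2), layers $0,\dots,L$ contain at most $CM(h)$ rules.

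*Step 3: The first active layer.* Put

$$\omega=\omega_r(f,t_L),\qquad\varepsilon_0=\min\Big(\gamma,\ \frac1{16(p+1)2^kC_0AB^r}\Big).$$

Assume for now that $\omega\le\varepsilon_0$. Let $l_0$ be the least integer in $[0,L]$ with $\omega\le\varepsilon_0(t_L/t_{l_0})^r$. Then

$$\omega_r(f,t_l)\le\varepsilon_0(t_l/t_{l_0})^r\le\gamma\qquad(l_0\le l\le L).\tag{8}$$

Either $l_0=0$ or the defining inequality fails at $l_0-1$. So

$$(t_L/t_{l_0})^r\le t_L^r+B^r\omega/\varepsilon_0.\tag{9}$$

Switch off all layers before $l_0$ and after $L$.

*Step 4: The selection.* Write $f_l=J_{t_l}f$. Let $P_l$ and $D_l$ be the numerator and denominator of (1) formed from the rules selected in the layers before $l$. We construct smooth functions $R_l$ on $\mathbb R^n$ for $l_0\le l\le L+1$ such that

$$R_l=P_l-f_lD_l\ \text{ on }X,\qquad[R_l]_{t_l}\le t_l^r.\tag{10}$$

Start with $R_{l_0}=0$. Suppose (10) holds at some $l\le L$. By (8) we can form the functions $u_i$ of (5) with $t=t_l$ and $R=R_l$. Lemma 2 with $U=At_l^r$ gives sums $T_{l,i}$. Realize $T_{l,i}$ by switching on $q_z$ copies of the rule in layer $l$ with site $z$ and centroid $y_i$. Then

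$$P_{l+1}=P_l+\sum_iT_{l,i}\,y_i,\qquad D_{l+1}=D_l+\sum_iT_{l,i}.$$

Define

$$R_{l+1}=\sum_i(T_{l,i}-u_i)(y_i-f_l)-(f_{l+1}-f_l)D_{l+1}.\tag{11}$$

By (6) this equals $P_{l+1}-f_{l+1}D_{l+1}$ on $X$.

We bound both parts of (11) at scale $t_{l+1}$. By (4) and (7) the sum has norm at most

$$3(p+1)2^kA^2B^{-r-1}t_l^r\le\tfrac12t_{l+1}^r.$$

The same bounds give $[T_{j,i}]_{t_{j+1}}\le2At_j^r$ for $l_0\le j\le l$. Hence $[D_{l+1}]_{t_{l+1}}\le4(p+1)At_{l_0}^r$. By Lemma 1 and (8) the last term of (11) has norm at most

$$2^k\cdot2C_0\varepsilon_0(t_l/t_{l_0})^r\cdot4(p+1)At_{l_0}^r\le\tfrac12t_{l+1}^r.$$

So (10) holds at $l+1$.

*Step 5: The error.* Selected rules only add to the denominator. So (4) and (6) at layer $l_0$ give

$$D_{L+1}\ge\big(\Lambda-3(p+1)AB^{-k}\big)t_{l_0}^r\ge t_{l_0}^r\qquad\text{on }X.$$

The output is $F=P_{L+1}/D_{L+1}$. By (10),

$$\|F-f\|_X\le\|f-f_{L+1}\|+\|R_{L+1}\|/t_{l_0}^r\le\omega+(t_L/t_{l_0})^r.$$

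Now (9) gives (3).

If $\omega>\varepsilon_0$, use the selection just built for a constant function with value in $Y$. Its output lies in $\Delta$. So its distance from $f$ is at most $\operatorname{diam}\Delta\le C\omega$.

*Step 6: One list for all $r$ and $Y$.* Put $Y_\rho=\{y:\beta_i(y)\ge1/(p+\rho)\text{ for all }i\}$ for $\rho=1,2,\dots$. Place the $j$th rule of the list for $(\rho,Y_\rho)$ at position $2^{\rho-1}(2j-1)$ of a single list. Given $r$ and $Y$, choose $\rho\ge r$ with $Y\subset Y_\rho$ and select only from that sublist. The rule count grows by a factor of at most $2^\rho$. Also $\omega_\rho(f,h)+h^\rho\le2^{\rho-r}(\omega_r(f,h)+h^r)$. $\square$

Theorem 1 contains Kosko's theorem. Given a continuous $f:X\to\mathbb R^p$, let $Y$ be the convex hull of $f(X)$ and choose $\Delta$ with $Y$ in its interior. Extend $f$ to a continuous function with compact support. Then compose it with the nearest-point projection onto $Y$. The result is uniformly continuous, so the right side of (3) tends to zero with $h$.

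The proof also shows how the system adapts. The final residual is at most $t_{L+1}^r$ whatever the smoothness of $f$. A smoother function lets the selection start at an earlier and heavier layer. That makes the denominator larger and the error smaller. The index $l_0$ acts as the shared exponent of a floating-point code.

## IV. Rule Counts as Metric Entropy

Take $p=1$ and $\Delta=[-1,1]$. Theorem 1 approximates all of $H^s$ within $O(h^s)$ from $O(M(h))$ rules. Could a shorter list do so if it were designed for this one value of $s$? A list of $m$ rules yields at most $2^m$ functions. A packing argument in the manner of [12] shows that it can save only a constant factor.

Let $Z$ be a finite set with mutual distances at least $t$. For signs $e\in\{\pm1\}^Z$ put $\Psi_{t,e}(x)=\sum_{z\in Z}e_z\psi((x-z)/t)$. The bumps have disjoint supports. So

$$\|\Psi_{t,e}\|\le1,\qquad\Psi_{t,e}(z)=e_z,\qquad\omega_r(\Psi_{t,e},\delta)\le C(n,r)\min\big(1,(\delta/t)^r\big).\tag{12}$$

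**Theorem 2:** Let $s,A>0$. There are $C,h_0>0$, depending only on $n,s,A$, such that the following holds for every compact $X$ and every $0<h\le h_0$. If each $f\in H^s$ lies within $Ah^s$ on $X$ of one of $2^m$ given functions, then $m\ge M(h)/C$.

*Proof:* Put $r=\lfloor s\rfloor+1$. Fix a power of two $B$ with $B^s\ge4$ and put $t_l=B^{-l}$. Choose $Z_l\subset X$ with $N(t_l)$ points at mutual distances at least $t_l$. For signs $e_l\in\{\pm1\}^{Z_l}$ consider

$$f=\kappa\sum_{l=0}^Lt_l^s\,\Psi_{t_l,e_l}.$$

Since $0<s<r$, two geometric series give $\sum_lt_l^s\min(1,(\delta/t_l)^r)\le C\delta^s$. So by (12) all these functions lie in $H^s$ for a small $\kappa=\kappa(n,s)$.

Suppose two sign sequences first differ at level $l$ and at a point $z\in Z_l$. Their functions differ at $z$ by at least $\kappa t_l^s(2-\frac23)>\kappa t_L^s$.

For small $h$ let $L\ge0$ be the largest integer with $\kappa t_L^s\ge2Ah^s$. Then different sign sequences need different approximants. So $m\ge\sum_{l\le L}N(t_l)$. Since $t_L\le Ch$, the claim follows from (2). $\square$

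So $M(h)$ is the exact order of the shortest list, and the one list of Theorem 1 attains it for every $s$.

## V. Fuzzy Systems with a Fixed Denominator

A designer can instead keep all rules on and choose a then-part word for each. Call such a system a *rule table* if its if-part sets and volumes are fixed and each centroid ranges over a fixed finite set. Then $D$ does not depend on $f$, and (1) becomes

$$F=\sum_{j=1}^mc_j\phi_j\tag{13}$$

with fixed functions $\phi_j=V_ja_j/D$. One-bit Bernstein sums have this form. So do radial basis networks with fixed hidden units and quantized or pruned output weights.

In this section $X=[0,1]^n$, $p=1$, and $0<h\le1/16$. Put

$$m_*(h)=h^{-n}\,\frac{\log(1/h)}{\log\log(1/h)}.$$

The next theorem shows that no scheme of the form (13) matches rule selection. Its proof adds coefficient vectors and counts the sums, as in bounds for dissociated sets [15].

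**Theorem 3:** Fix an integer $q$ and an interval of positive length in $(0,\infty)$. For each $h$ let there be $m(h)$ real functions $\phi_j$ on $X$, each with a set of at most $q$ allowed values of $c_j$. Suppose that for each $s$ in the interval there is a constant $A(s)$ such that, for all $h$, each $f\in H^s$ lies within $A(s)h^s$ on $X$ of an allowed sum (13). Then $m(h)\ge m_*(h)/C$ for some constant $C$ and all small $h$.

*Proof:* Shrink the interval to a compact interval on which $\lfloor s\rfloor$ is constant. For some integer $A$ the set $\Sigma$ of its points with $A(s)\le A$ has outer measure $\nu>0$. By (12) there is a $\kappa>0$ such that $\kappa t^s\Psi_{t,e}\in H^s$ for all $t\le1$ and all $s\in\Sigma$.

Put $t=\lambda h$, where the constant $\lambda\ge1$ is so large that $Ah^s\le\kappa t^s/4$ for all $s\in\Sigma$. Take $h$ so small that $t<1$. Choose $Z\subset X$ with at least $t^{-n}$ points at mutual distances at least $t$.

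Let $s_1<\dots<s_K$ be a maximal subset of $\Sigma$ with gaps at least $\zeta=2/\log(1/t)$. The intervals of radius $\zeta$ about these points cover $\Sigma$. So $K\ge(\nu/4)\log(1/t)$. The amplitudes $\delta_i=\kappa t^{s_i}$ obey $\delta_{i+1}\le\delta_i/4$.

For each $i$ and each $e\in\{\pm1\}^Z$ fix an allowed coefficient vector $c(i,e)$ whose sum $F_{i,e}$ lies within $\delta_i/4$ of $\delta_i\Psi_{t,e}$ on $X$. We claim that the map

$$(e_1,\dots,e_K)\longmapsto c(1,e_1)+\dots+c(K,e_K)\tag{14}$$

is one-to-one. The vector on the right determines $\sum_iF_{i,e_i}$ because (13) is linear. Suppose two sequences first differ at index $i$ and at a point $z\in Z$. Their earlier terms agree. Their $i$th terms differ at $z$ by at least $3\delta_i/2$. Their later terms differ in total by at most $\frac52\sum_{j>i}\delta_j\le\frac56\delta_i$. So the two sums differ, which proves the claim.

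Each coordinate of the vector in (14) takes at most $(K+1)^q$ values. Hence $2^{K|Z|}\le(K+1)^{qm(h)}$, and

$$m(h)\ge\frac{t^{-n}K}{q\log(K+1)}\ge\frac{m_*(h)}C.\qquad\square$$

Ordinary binary expansion of spline coefficients would use order $\log(1/h)$ rules per grid point. To match Theorem 3 we need $b$ numbers whose signed sums reach order $b\log b$ binary scales. This scalar effect is known from work on large threshold weights and ill-conditioned matrices [11], [1]. A lemma of Goemans shows that the order cannot be larger [19]. The proof below is a version of those constructions and of Lindström's coin-weighing method [16].

**Lemma 3:** For each integer $K\ge2$ there are $b\le CK/\log K$ numbers $v_1,\dots,v_b\in[-1,1]$ such that each $\theta\in[-1,1]$ has coefficients $\epsilon_j\in\{0,\pm1\}$ with

$$\Big|\theta-\sum_j\epsilon_jv_j\Big|\le\max\big(|\theta|/2,\ 2^{-K}\big).$$

*Proof:* Let $d\ge8$ be the least integer with $d\,2^{2d-1}>K$. Then $b=4^d\le CK/\log K$. List the subsets of $\{1,\dots,2d\}$ with at least $d$ elements as $I_0,I_1,\dots$ in order of nonincreasing size. There are at least $2^{2d-1}$ of them.

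The monomials $\xi^I=\prod_{\alpha\in I}\xi_\alpha$ form a basis for the functions on $\{0,1\}^{2d}$. Define a linear functional $\ell$ by $\ell(\xi^{I_\nu})=2^{-d(\nu+1)}$ and by $\ell(\xi^I)=0$ for $|I|<d$. Let the $v_j$ be its values on the indicators of the $b$ points. An indicator has monomial coefficients in $\{0,\pm1\}$. So $|v_j|\le1$. If a function $\varphi$ takes values in $\{0,\pm1\}$, then $\ell(\varphi)$ is a sum of the required form.

Given an integer $0\le i\le K$, write $i=d(\nu+1)-j$ with $1\le j\le d$. Then $\nu<2^{2d-1}$. Choose $I'\subset I_\nu$ with $j$ elements and put

$$\varphi(\xi)=\prod_{\alpha\in I'}(2\xi_\alpha-1)\prod_{\alpha\in I_\nu\setminus I'}\xi_\alpha.$$

This function takes values in $\{0,\pm1\}$. Its leading term is $2^j\xi^{I_\nu}$. The other terms belong to proper subsets of $I_\nu$, and their coefficients have total absolute value at most $3^j$. So

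$$|\ell(\varphi)-2^{-i}|\le3^j2^{-d(\nu+2)}\le(3/4)^d\,2^{-i}\le2^{-i}/8.$$

If $|\theta|\le2^{-K}$, use the zero sum. Otherwise some $2^{-i}$ with $0\le i\le K$ lies within $|\theta|/3$ of $|\theta|$. Then one of $\pm\ell(\varphi)$ lies within $|\theta|/3+|\theta|/6=|\theta|/2$ of $\theta$. $\square$

**Theorem 4:** Let $r\ge2$ be an integer and let $0<\mu<1$. There is a constant $C=C(n,r,\mu)$ such that for each $h$ some rule table with at most $Cm_*(h)$ rules and B-spline if-part sets has the following property. For every continuous $f:\mathbb R^n\to[-\mu,\mu]$ some choice of centroids $c_j\in\{\pm1\}$ gives (3).

*Proof:* Choose $L$ with $2^{-L}\le h<2^{1-L}$. We may assume that $L$ exceeds a constant that depends on $n,r,\mu$. For smaller $L$ any fixed B-spline table with $D>0$ will do because its error is at most 2.

*Step 1: Splines.* Level $l$ consists of the tensor-product B-splines of coordinate degree $r-1$ on the grid $2^{-l}\mathbb Z^n$ that do not vanish identically on $X$. We use four standard facts about them (see [6] for dyadic spline approximation).

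1. There are $O(2^{ln})$ of them. They are nonnegative and sum to 1 on $X$.
2. A spline of level $l$ is also a spline of level $l+1$. The univariate refinement weights are $2^{1-r}\binom rj$. So each new coefficient is a convex combination of old ones with weights in $2^{-(r-1)n}\mathbb Z$.
3. The modulus of a coefficient is at most $C$ times the supremum norm of the spline on any grid cell in $X$ that lies in the support of its B-spline.
4. There is a spline $S_l$ of level $l$ with $\|f-S_l\|_X\le C\omega_r(f,2^{-l})$.

Apply the third fact to $S_l-f(x_0)$ with $x_0$ in the cell. It shows that the coefficients of $S_l$ have modulus at most $\mu+C\omega_1(f,2^{-l})$. Lemma 1 at scale $\lambda t$ gives

$$\omega_1(f,t)\le2\lambda^r\omega_r(f,t)+\sqrt n\,C_0/\lambda$$

for every integer $\lambda\ge1$. So there is an $\varepsilon_1=\varepsilon_1(n,r,\mu)>0$ such that the coefficients of $S_l$ have modulus at most $(1+\mu)/2$ whenever $\omega_r(f,2^{-l})\le\varepsilon_1$.

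*Step 2: The table.* Put

$$i=\lceil\log L\rceil,\qquad l_1=L-i,\qquad K=rL,\qquad W=(rn+4)i,\qquad\eta=L^{-3}.$$

Give each B-spline of level $L$ a set of $W+1$ *main rules* with volumes $2^{-1},2^{-2},\dots,2^{-W},2^{-W}$. Their signed volumes can sum to any multiple of $2^{1-W}$ in $[-1,1]$. The main rules contribute 1 to $D$.

Take the numbers $v_j$ from Lemma 3. A *block of depth $E$* consists of $2E$ rules of volume $\eta|v_j|/2$ for each nonzero $v_j$, all with the same if-part set. Two such rules can contribute $0$ or $\pm\eta v_j$ to the coefficient of that set in the numerator. So a block can produce the coefficient 0 exactly. Applying Lemma 3 to $E$ successive remainders shows that it can produce any $\theta\in[-\eta,\eta]$ with error at most

$$\max\big(2^{-E}|\theta|,\ \eta2^{-K}\big).\tag{15}$$

Give each B-spline of level $l_1$ a block of depth $K$. For $l_1<l\le L$ give each B-spline of level $l$ a block of depth $(r+1)(L-l+1)$. Since $2^{l_1n}\le2^{Ln}/L$, the number of rules is at most

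$$C\Big(2^{Ln}W+2^{l_1n}Kb+b\sum_{l\le L}2^{ln}(L-l+1)\Big)\le C\,2^{Ln}\frac L{\log L}\le Cm_*(h).$$

The denominator is constant on $X$, and

$$1\le D\le1+\eta b\big(K+(r+1)i^2\big)=1+O(1/L).$$

So $D\le2/(1+\mu)$ for large $L$. The coefficients of $DS_l$ then lie in $[-1,1]$ whenever $\omega_r(f,2^{-l})\le\varepsilon_1$.

*Step 3: The centroids.* Put $\omega=\omega_r(f,2^{-L})$. If $\omega>\varepsilon_1$, any choice has error at most $2\le C\omega$. In the other cases it suffices to make the numerator obey

$$\|P-DS_L\|_X\le C\omega+2^{-rL}.\tag{16}$$

Suppose $L^{-r-4}\le\omega\le\varepsilon_1$. Set all blocks to zero and let the main rules round the coefficients of $DS_L$. The error is at most $2^{-W}\le L^{-r-4}\le\omega$.

Suppose $\omega<L^{-r-4}$. For $l_1\le l\le L$ and large $L$ we have

$$\omega_r(f,2^{-l})\le2^{r(L-l)}\omega\le2^rL^{-4}\le\varepsilon_1.$$

Round the coefficients of $DS_{l_1}$ to the nearest multiples of $2^{-3i}$ and call the resulting spline $S$. By the second fact its coefficients at level $L$ lie in $[-1,1]$ and are multiples of $2^{-3i-(r-1)ni}$. These are multiples of $2^{1-W}$. So the main rules produce $S$ exactly. What remains is

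$$DS_L-S=(DS_{l_1}-S)+\sum_{l=l_1+1}^LD\,(S_l-S_{l-1}).$$

The first term has coefficients of modulus at most $2^{-3i}\le\eta$. By (15) the blocks of level $l_1$ produce it within $\eta2^{-K}$. By the third and fourth facts the term of level $l$ has coefficients of modulus at most $C2^{r(L-l)}\omega$. This is at most $\eta$ for large $L$. So the blocks of level $l$ produce that term within $C2^{-(L-l)}\omega+\eta2^{-K}$. The errors sum to at most $C\omega+(i+1)\eta2^{-K}$. This proves (16). $\square$

With $\mu=\frac12$ these tables meet the hypothesis of Theorem 3 on the interval $0<s<r$. So $m_*(h)$ is the exact order of the smallest table that serves a bounded interval of smoothness orders.

## VI. Conclusion

An additive fuzzy system needs no tunable real parameter to approximate a function whose range lies inside a known simplex. A fixed list of smooth rules and one switch per rule suffice. The list length has the order of the entropy bound for all Hölder balls at once and on every compact domain. The division in the centroid makes this possible. On a cube every fixed linear expansion with a bounded number of values per coefficient needs more terms by an unbounded factor.

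These results count bits and concern orders of growth in a fixed dimension. They give no lower bound for systems with tunable real parameters, and the constants can grow quickly with the dimension. The constructions also use preset volumes of many sizes. We do not know the best rule count when all if-part sets have height one and all volumes are equal.
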